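# Telling Convergence from Oscillation at One State of a Finitely Generated Imprecise Markov Chain Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence of an imprecise Markov chain from all initial states has a graph-theoretic characterisation, which can be checked in polynomial time if the chain is finitely generated. We show that, unless P = PSPACE, no efficient criterion exists for a single initial state, not even an approximate one. For every fixed $\epsilon\in(0,\frac12)$, it is PSPACE-complete to distinguish finitely generated rational chains in which all upper expectations converge from a given state from those in which an upper probability keeps swinging between at most $\epsilon$ and at least $1-\epsilon$. Hardness already holds when the generating mass functions take only the values $0$, $\frac12$ and $1$. The same construction shows that an upper probability at a time given in binary is PSPACE-hard to approximate within any constant smaller than $\frac12$.

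## 1 INTRODUCTION

De Bock et al. [2026, Theorem 12] characterise the upper transition operators $\overline{\mathrm T}$ for which $\overline{\mathrm T}^nf(x)$ converges for every function $f$ and every state $x$. This completes earlier work by Hermans and De Cooman [2012] and De Bock et al. [2025], and is related to the periodicity theorems of Schweitzer and Federgruen [1977] and Akian and Gaubert [2003]. Inferences, however, are usually conditional on a known initial state, and they may converge there although they oscillate elsewhere. De Bock et al. [2026, Definition 18] use such a local notion of convergence in their proofs, so it is natural to ask whether their criterion has a local version. Our main result, Theorem 6, is that even separating local convergence from an oscillation of almost full size is PSPACE-complete.

The closest lower bounds that we know concern Markov decision processes. Doyen et al. [2019] show that it is PSPACE-complete to decide whether the probability of a set can be made equal, or arbitrarily close, to one at some time. Balaji et al. [2019] show that exact optimisation over a horizon given in binary is EXPTIME-complete. Neither result gives a constant gap. To obtain one we turn to proof systems, as Condon et al. [1997] did for other stochastic problems. The difficulty is that a chain of polynomial size remembers only logarithmically many bits. We therefore store the transcript of a long game in the *elapsed time*, and verify it from a single residue of that time.

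Section 2 fixes the setting. Section 3 defines convergence at a state and gives the upper bound, and Section 4 constructs the lower bound. The proofs are collected in the Supplementary Material.

## 2 IMPRECISE MARKOV CHAINS

### 2.1 FINITELY GENERATED OPERATORS

Let $\mathcal X$ be a finite state space. For each $x\in\mathcal X$ we are given a finite non-empty list $\mathcal Q^x$ of rational probability mass functions on $\mathcal X$. These lists are the input to all our computational problems. They define the finitely generated upper transition operator
$$\overline{\mathrm T}f(x):=\max\{\mathrm E_q(f):q\in\mathcal Q^x\}.$$
This operator is monotone and commutes with the addition of constants, so it is non-expansive in the supremum norm. Under complete independence or epistemic irrelevance, $\overline{\mathrm T}^nf(x)$ is the upper expectation of $f(X_n)$ given $X_0=x$ [De Bock et al., 2026, Section 2.2]. For an indicator $f=\mathbb I_A$, it is the upper probability of $X_n\in A$.

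We call $\overline{\mathrm T}$ *elementary* if all listed mass functions take values in $\{0,\frac12,1\}$.

**Example 1.** Let $\mathcal X=\{\mathsf S,\mathsf W,0,1\}$ and write $q_\alpha:=\alpha\mathbb I_0+(1-\alpha)\mathbb I_1$. For $\alpha,\beta\in[\frac12,1)$, put
$$\mathcal Q^0=\{\mathbb I_1\},\quad\mathcal Q^1=\{\mathbb I_0\},\quad\mathcal Q^{\mathsf W}=\{\mathbb I_{\mathsf W},q_\alpha\},\quad\mathcal Q^{\mathsf S}=\{\mathbb I_{\mathsf W},q_\beta\}.$$
In $\mathsf W$, the chain can wait before it enters the cycle $\{0,1\}$.

### 2.2 STRATEGIES

It helps to imagine a *controller* who sees the history and selects an element of $\mathcal Q^{X_j}$ at every time $j$. By backward induction, $\overline{\mathrm T}^nf(x)$ is the largest expectation of $f(X_n)$ that a strategy of the controller achieves from $x$.

## 3 CONVERGENCE AT A STATE

For every $f$ there is a periodic sequence $(g_n)_{n\in\mathbb Z}$ with $g_{n+1}=\overline{\mathrm T}g_n$ and $\overline{\mathrm T}^nf-g_n\to0$ [Akian and Gaubert, 2003, Theorem 1.1]. We call it the *limit cycle* of $f$.

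**Definition 1.** The operator $\overline{\mathrm T}$ *converges at $x$* if $(\overline{\mathrm T}^nf(x))_{n\in\mathbb N}$ converges for all $f\in\mathbb R^{\mathcal X}$. Its *oscillation at $x$* is
$$\operatorname{osc}(x):=\sup_{0\le f\le1}\Big(\limsup_n\overline{\mathrm T}^nf(x)-\liminf_n\overline{\mathrm T}^nf(x)\Big).$$

### 3.1 WHAT THE GRAPHS DO NOT SEE

Two neighbouring problems can be solved in polynomial time. The first is convergence at all states, by Theorem 12 and Lemmas 3 and 10 of De Bock et al. [2026]. The second is convergence at $x$ for a precise chain. There it suffices to check that the minimal polynomial of the row vector $\mathbb I_x$ under the transition matrix vanishes at no root of unity of order $2,\dots,|\mathcal X|$.

In general, convergence at a state depends on numerical values.

**Example 2.** In our running example, $\overline{\mathrm T}^nf(\mathsf W)$ eventually equals the largest of $f(\mathsf W)$, $\mathrm E_{q_\alpha}(f)$ and $\mathrm E_{q_{1-\alpha}}(f)$. If $\beta\le\alpha$, this dominates $\mathrm E_{q_\beta}(f)$ and $\mathrm E_{q_{1-\beta}}(f)$, so $\overline{\mathrm T}$ converges at $\mathsf S$. If $\beta>\alpha$, then $\overline{\mathrm T}^n\mathbb I_0(\mathsf S)$ eventually alternates between $\alpha$ and $\beta$. Accessibility and lower reachability are the same in both cases.

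### 3.2 APPROXIMATING THE OSCILLATION

Although the graphs do not determine the oscillation, the decomposition of De Bock et al. [2026, Section 4.2] does control the effect of rounding errors on limit cycles. This leads to our upper bound.

**Proposition 2.** *Given a finitely generated rational $\overline{\mathrm T}$, a state $x$ and a rational $\epsilon>0$ in binary, $\operatorname{osc}(x)$ can be approximated within $\epsilon$ in polynomial space.*

## 4 A MATCHING LOWER BOUND

We reduce from a game against nature [Papadimitriou, 1985]. Let $\varphi$ be a 3-CNF formula in $k$ variables. For $\tau\in\{0,1\}^k$, put $v(\tau):=\varphi(\tau)$. For a prefix $\sigma$ of length $i-1<k$, put
$$v(\sigma):=\begin{cases}\max\{v(\sigma0),v(\sigma1)\}&\text{if $i$ is odd,}\\ \frac12\big(v(\sigma0)+v(\sigma1)\big)&\text{if $i$ is even.}\end{cases}$$

**F1.** For every fixed $\epsilon\in(0,1)$, distinguishing $v(\emptyset)=1$ from $v(\emptyset)\le\epsilon$ is PSPACE-hard.

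This is the theorem of Shamir [1992], whose protocol has public coins and perfect completeness. To obtain the form above, let the prover append the gate values of the verifier's final computation, and insert dummy bits so that the moves alternate.

Given integers $B\ge2$ and $D\ge1$, we write
$$D_i:=B^{k+1-i}D\quad(0\le i\le k+1),\qquad\operatorname{pos}(\sigma):=\sum_{i=1}^{|\sigma|}\sigma_iD_i.$$
A play $\tau$ will be recorded by letting roughly $\operatorname{pos}(\tau)$ time steps pass.

### 4.1 READING THE CLOCK

By entering a cycle of length $M$, a chain can test one congruence modulo $M$ on the elapsed time. The next definition describes what may precede that test.

**Definition 3.** A *residue game* is a finite rooted acyclic directed graph in which all maximal paths have the same length. At every non-terminal node, the successor is selected either by the controller or by a fair coin. Every terminal is either a rejection or a pair $(M,a)$ with $M\ge2$ and $a\in\mathbb Z/M\mathbb Z$. The moduli $M$ are written in unary.

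The controller *wins for $t\in\mathbb Z$* if the game ends in a pair with $t\equiv a\pmod M$. We denote the largest probability of doing so by $\operatorname{val}(t)$.

One small residue says almost nothing about the leading digits of $t$. Nevertheless, a residue game can certify that these digits satisfy $\varphi$.

**Proposition 4.** *Fix $\epsilon>0$. From $\varphi$ and an integer $B\ge2$ in unary, one can compute in polynomial time an integer $D\ge1$, a residue game, and a list of moduli whose length is a power of two, with the following properties. There are integers $t(\tau)$, for $\tau\in\{0,1\}^k$, with $0\le t(\tau)-\operatorname{pos}(\tau)<D$, such that for $\mathcal T:=\{t(\tau):\varphi(\tau)=1\}$:*

*(i) for every $t\in\mathcal T$, some strategy wins for $t$ surely and ends in a modulus distributed as a uniformly random entry of the list;*

*(ii) for every interval $I\subseteq\mathbb Z$ of diameter at most $D_0$, there is an $s\in\mathbb Z$ such that $t+s\in\mathcal T$ for all $t\in I$ with $\operatorname{val}(t)>\epsilon$.*

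The trailing digits of $t(\tau)$ are chosen so that its residues modulo small primes spell out a locally testable encoding of $\tau$. Storing a word in the residues of a length goes back to Stockmeyer and Meyer [1973]. The additional problem here is to tie that word to the leading digits. We use the fact that all of $t(\tau)$, including the encoding itself, is computed from $\tau$ by a shallow circuit. An interactive proof can therefore recompute it modulo a fresh random prime and compare the result with the clock.

### 4.2 WRITING ON THE CLOCK

For $\Theta\ge2$, let $j$ satisfy $\Theta\le2^j<2\Theta$. An *alarm of scale $\Theta$* tosses a fair coin at every step and rings after $j$ consecutive heads. It has $j$ states. Its ringing time $Z$ has mean $2^{j+1}-2$, so a union bound and Markov's inequality give
$$P(Z\le z)\le z/\Theta\quad\text{and}\quad P(Z\ge z)\le4\Theta/z\qquad\text{for all }z>0.\tag{1}$$

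We use alarms in two ways. A *forced wait* is left when its alarm rings. In a *free wait*, the controller chooses at every step between tossing the coin, leaving, and resigning. Here both resigning and a ringing alarm lead to an absorbing state $\bot$.

Fix an integer $K\ge2$, and apply Proposition 4 with $B:=8K^4$. We build $k+1$ rounds, where round $i$ starts in a state $\mathsf E_i$. For $i\le k$ there are two routes out of $\mathsf E_i$.

- The *short route* moves directly to $\mathsf E_{i+1}$.
- The *long route* moves to a forced wait of scale $D_i/K$. This is followed by a free wait of scale $KD_i$, and leaving the latter leads to $\mathsf E_{i+1}$.

The controller selects the route if $i$ is odd, and a fair coin does so if $i$ is even. Round $k+1$ is a free wait of scale $KD_{k+1}$ with initial state $\mathsf E_{k+1}$. Leaving it leads to the root of the residue game.

The *delay* $\Delta_i$ of round $i$ is its duration minus one. On reaching the root, the *clock* is $c:=\Delta_1+\dots+\Delta_{k+1}$.

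**Lemma 5.** *Start the chain in $\mathsf E_1$.*

*(i) If $v(\emptyset)=1$, there is a strategy that almost surely reaches either $\bot$ or the root with $c\in\mathcal T$. It reaches $\bot$ first with probability at most $5(k+1)/K$.*

*(ii) For every strategy and every $s\in\mathbb Z$, the probability of reaching the root with $c>D_0$ or $s+c\in\mathcal T$ is at most $v(\emptyset)+9(k+1)/K$.*

### 4.3 STATING THE RESULT

We combine these parts as in Example 2. From the initial state, the controller either enters an oscillating branch directly, or waits and then plays the game. If the game can be won, the second option reproduces the first in every phase and so hides its oscillation completely. Otherwise, almost all of the oscillation remains visible.

**Theorem 6.** *Fix $\epsilon\in(0,\frac12)$. Given a finitely generated rational $\overline{\mathrm T}$, a state $x$ and a set $A\subseteq\mathcal X$, with the promise that one of the following holds, it is PSPACE-complete to decide which:*

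*(C) $\overline{\mathrm T}$ converges at $x$;*

*(O) $\liminf_n\overline{\mathrm T}^n\mathbb I_A(x)\le\epsilon$ and $\limsup_n\overline{\mathrm T}^n\mathbb I_A(x)\ge1-\epsilon$.*

*Hardness holds under polynomial-time many-one reductions, even for elementary operators.*

Unless P = PSPACE, every polynomial-time condition that is necessary for convergence at a state is therefore also met by some chain of type (O). Likewise, no polynomial-time algorithm approximates $\operatorname{osc}(x)$ within a constant smaller than $\frac12$, which is the error achieved by always answering $\frac12$. The upper bound uses the gap: Proposition 2 does not decide whether the oscillation is exactly zero.

The construction also applies at a single time point.

**Corollary 7.** *Fix $\epsilon\in(0,\frac12)$. Given $\overline{\mathrm T}$, $x$ and $A$ as above and a time $n$ in binary, distinguishing $\overline{\mathrm T}^n\mathbb I_A(x)\ge1-\epsilon$ from $\overline{\mathrm T}^n\mathbb I_A(x)\le\epsilon$ is PSPACE-complete, even for elementary operators.*

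---

# Supplementary Material

Appendix A proves the upper bound, Appendix B constructs the residue game, and Appendix C completes the reduction.

## A PROOF FOR PROPOSITION 2

We split $\mathcal X$ into blocks $C_1,C_2,\dots$, adapting the decomposition of De Bock et al. [2026]. Let $Y$ be the set of states not yet assigned. If some $x\in Y$ has no listed mass function supported in $Y$, the next block is $\{x\}$. Otherwise, draw an edge $x\to y$ on $Y$ whenever some $q\in\mathcal Q^x$ supported in $Y$ has $q(y)>0$. The next block is then a strongly connected component without outgoing edges, and we call its edges *internal*.

For $x\in C_j$, every $q\in\mathcal Q^x$ is either supported in $C_j$, in which case we call it *internal* too, or gives positive mass to an earlier block. Let $2\eta$ be the smallest positive listed probability, and put $\psi(x):=\eta^j$ for $x\in C_j$. Then
$$\mathrm E_q(\psi)=\psi(x)\ \text{ if $q$ is internal},\qquad\mathrm E_q(\psi)\ge2\eta^j\ge\psi(x)+\eta^{|\mathcal X|}\ \text{ otherwise}.\tag{2}$$

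Call a pair of functions $(g,g')$ a *$\delta$-step* if $\|\overline{\mathrm T}g-g'\|\le\delta$ and $g'(x)=g(y)$ for every internal edge $x\to y$.

**Lemma 8.** *(i) Consecutive members of a limit cycle form $0$-steps. (ii) If $(g_n,g_{n+1})$ is a $\delta$-step for all $n\ge0$, then $\|\overline{\mathrm T}^ng_0-g_n\|\le\theta:=\delta\eta^{-|\mathcal X|}$ for all $n\ge0$.*

*Proof.* (i) Let the period be $p$. On $\mathcal X\times\mathbb Z/p\mathbb Z$, draw an edge $(x,n+1)\to(y,n)$ for every internal edge $x\to y$. An internal edge lies on a closed walk, and repeating that walk $p$ times shows that the lifted edge does too. Every connected component is therefore strongly connected.

Let $(x,n+1)$ minimise $g$ on its component. Since $g_{n+1}(x)\ge\mathrm E_q(g_n)$ for all internal $q$, its successors are minimisers as well. Hence $g$ is constant on the component.

(ii) We claim that
$$\overline{\mathrm T}(g_n-\theta\psi)\le g_{n+1}-\theta\psi\quad\text{and}\quad\overline{\mathrm T}(g_n+\theta\psi)\ge g_{n+1}+\theta\psi.$$
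An internal $q\in\mathcal Q^x$ satisfies $\mathrm E_q(g_n\pm\theta\psi)=g_{n+1}(x)\pm\theta\psi(x)$. For any other $q$, (2) gives $\theta\mathrm E_q(\psi)\ge\theta\psi(x)+\delta$, which absorbs the error of the step. Applying this to all $q$ proves the first inequality. Applying it to a maximiser of $\mathrm E_q(g_n)$ proves the second. Now iterate both inequalities and use $0\le\psi\le1$. □

*Proof of Proposition 2.* Choose $\delta=2^{-j}\le\frac\epsilon2\eta^{|\mathcal X|}$ with $j\in\mathbb N$ minimal. Consider the graph whose nodes are the functions $\mathcal X\to[0,1]\cap\delta\mathbb Z$ and whose edges are the $\delta$-steps. Let $\omega$ be the maximum of $g(x)-g'(x)$ over nodes $g,g'$ on a common closed walk. Nodes have polynomial length and edges can be recognised in polynomial time, so $\omega$ can be computed in polynomial space by Savitch's theorem.

By Lemma 8(i), rounding down the limit cycle of a function $0\le f\le1$ gives a closed walk. Hence $\omega\ge\operatorname{osc}(x)-\delta$. Conversely, traversing a closed walk forever and applying Lemma 8(ii) gives $\operatorname{osc}(x)\ge\omega-2\theta\ge\omega-\epsilon$. □

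## B PROOF FOR PROPOSITION 4

We use two published results.

**F2 (low-degree test)** [Arora et al., 1998]. There are constants $\delta_0,C>0$ with the following property. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge Cd^3$, let $\pi:\mathbb F^m\to\mathbb F$, and for $a,b\in\mathbb F^m$ let $P_{a,b}$ be a univariate polynomial of degree at most $d$. If $P_{a,b}(s)=\pi(a+sb)$ for a fraction at least $1-\delta_0$ of the triples $(a,b,s)$, then $\pi$ agrees with a polynomial of total degree at most $d$ on at least $9/10$ of $\mathbb F^m$.

**F3 (proofs of proximity)** [Ben-Sasson et al., 2006; Dinur, 2007]. There is a polynomial-time tester that, given a Boolean circuit $\Lambda$, tosses $O(\log|\Lambda|)$ fair coins and non-adaptively reads a constant number of bits from an input $y$ and a proof string. If $\Lambda$ accepts $y$, a proof that is always accepted can be computed from $(\Lambda,y)$ in polynomial time. If $y$ differs from every accepted input in at least $1/20$ of its positions, every proof is rejected with probability at least $\frac12$.

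### B.1 THE ENCODING

Let $\kappa\ge7$ be an absolute constant, to be fixed after Lemma 10. Put $N:=|\varphi|+B+N_0$, where $|\varphi|\ge k$ is the length of $\varphi$ and $N_0$ is a sufficiently large constant depending on $\kappa$. Define
$$\lambda:=\lceil\log_2N\rceil,\qquad h:=\lceil\sqrt\lambda\rceil,\qquad m:=\lceil\log_hN\rceil,\qquad d:=m(h-1)\le\lambda^2.$$
Let $\mathbb F$ be a field of characteristic two with $\lambda^\kappa\le|\mathbb F|<2\lambda^\kappa$, and let $H\subseteq\mathbb F$ have $h$ elements. Then $|\mathbb F|\ge Cd^3$. Since $m=O(\lambda/\log\lambda)$, a point of $\mathbb F^m$ takes $O(\lambda)$ bits. We identify field elements with bit strings through a basis, and hence with the integers $0,\dots,|\mathbb F|-1$.

For an $\mathbb F$-valued function $V$ on a power of $H$, let $\widetilde V$ be its unique polynomial extension of degree less than $h$ in each variable. Fix distinct $\xi_1,\dots,\xi_k\in H^m$. We view $\tau\in\{0,1\}^k$ as the function on $H^m$ that equals $\tau_i$ at $\xi_i$ and zero elsewhere.

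Let $\operatorname{Enc}$ be an explicit binary linear code of polynomial length and relative distance at least $\frac14$, such as a Reed–Solomon code concatenated with a Hadamard code. We apply it to the coefficient lists of univariate polynomials of degree at most $d$, including constants. For $s\in\mathbb F$, let $\Lambda_s$ be a circuit, of size polynomial in $d\log|\mathbb F|$, that accepts exactly the pairs $(\operatorname{Enc}(P),\operatorname{Enc}(P(s)))$.

The word $\pi^\tau$ has three parts:

1. a *table* with the field element $\widetilde\tau(z)$ for every $z\in\mathbb F^m$;
2. for every $(a,b)$, a *line block* with the bits of the encoding of $s\mapsto\widetilde\tau(a+sb)$;
3. for every $(a,b,s)$, the proof from F3 that $\Lambda_s$ accepts this line block paired with $\operatorname{Enc}(\widetilde\tau(a+sb))$.

Its length $r$ is polynomial in $N$.

The *local test* of a word $\pi$ of this format draws $(a,b,s)$ uniformly and runs the corresponding tester. Queries to the second half of the input are answered by encoding the table entry $\pi(a+sb)$. The test reads a constant number of symbols, at positions determined by its $O(\lambda)$ coins. This is proof composition in the sense of Arora and Safra [1998].

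**Lemma 9.** *The local test always accepts $\pi^\tau$. If it accepts $\pi$ with probability at least $1-\delta_0/2$, then the table of $\pi$ agrees with a polynomial of total degree at most $d$ on at least $9/10$ of $\mathbb F^m$.*

*Proof.* The first claim holds by construction. For the second, let $P_{a,b}$ have an encoding nearest to the line block of $(a,b)$. Suppose that the tester's input for $(a,b,s)$ has relative distance less than $1/20$ from some $(\operatorname{Enc}(P),\operatorname{Enc}(P(s)))$. Each half is then within $1/10$, which is less than half the distance of the code. Hence $P=P_{a,b}$ and $P(s)=\pi(a+sb)$.

Every triple with $P_{a,b}(s)\ne\pi(a+sb)$ is therefore rejected with probability at least $\frac12$. Such triples make up a fraction at most $\delta_0$, and F2 applies. □

Let $p_1,\dots,p_r$ be the first $r$ primes above $|\mathbb F|$, and let $\Pi$ be their product. Let $\iota_j\in[0,\Pi)$ be congruent to $1$ modulo $p_j$ and to $0$ modulo the other $p_i$. Define
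$$D:=r|\mathbb F|\Pi,\qquad t(\tau):=\operatorname{pos}(\tau)+\sum_{j=1}^r\pi^\tau_j\iota_j.\tag{3}$$
Then $0\le t(\tau)-\operatorname{pos}(\tau)<D$ and $0\le t(\tau)<D_0$. Since $\Pi$ divides every $D_i$,
$$t(\tau)\equiv\pi^\tau_j\pmod{p_j}\qquad\text{for all }j.\tag{4}$$
Let $L$ be the least power of two with $2^{L/3}\ge2D_0$, and call the next $L$ primes after $p_r$ *fresh*. Both $L$ and all these primes are polynomially bounded in $N$.

### B.2 RECOMPUTING THE CLOCK

We consider layered circuits over $\mathbb F$ whose gates have the form $\alpha+\beta u+\gamma uu'$, where $u,u'$ are values in the preceding layer and $\alpha,\beta,\gamma$ are constants. These gates include copies, products and the Boolean gate NAND.

**Lemma 10.** *There is a constant $\kappa_0$, independent of $\kappa$, such that the following holds. For every fresh prime $\ell$ and residue $\varrho$, one can construct in polynomial time a circuit $\Gamma_{\ell,\varrho}$ of depth at most $\lambda^{\kappa_0}$ that outputs $1$ on $(u_1,\dots,u_k)\in\mathbb F^k$ if and only if the bits $\tau_i:=u_i^{|\mathbb F|-1}$ satisfy $\varphi(\tau)=1$ and $t(\tau)\equiv\varrho\pmod\ell$.*

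*Proof.* Computing $\tau$ and $\varphi(\tau)$ takes depth $O(\lambda)$. In characteristic two, every bit of a table entry or of a coefficient of a line polynomial is the parity of a known subset of the $\tau_i$. These bits also take depth $O(\lambda)$.

Every line block and every proof is computed from at most $\lambda^3$ such bits by a fixed polynomial-time algorithm. The size, and hence the depth, of this part is at most a fixed power of $\lambda$ per block or proof.

By (3), $t(\tau)$ is an integer linear combination of the bits of $\tau$ and $\pi^\tau$. We reduce its coefficients modulo $\ell$ in advance and use a binary tree of modular adders, of depth $O(\lambda^2)$.

The total size is polynomial in $N$. In the depth bounds, $\kappa$ affects only constant factors, which are smaller than $\lambda$ when $N_0$ is large. □

We now fix $\kappa:=\kappa_0+7$.

A *protocol* is an exchange between the controller and a verifier who tosses public fair coins. Suppose it has a fixed polynomial length, and that the verifier retains $O(\lambda)$ bits and updates them in time polynomial in $N$. Then the possible memory contents, together with a step counter, are the nodes of a game graph that can be constructed in polynomial time. We call such a protocol *small*. A rejection sets a flag, and the protocol still runs to its end.

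The next lemma is a version of the protocol of Goldwasser et al. [2015]; see also Fortnow and Lund [1993]. We include a proof because we need both logarithmic memory and a single, final access to the input.

**Lemma 11.** *There is a small protocol that, given $(\ell,\varrho)$, ends with a uniformly drawn $z\in\mathbb F^m$ and an announced $u\in\mathbb F$, and has the following properties. Let $P$ have total degree at most $d$, and evaluate $\Gamma_{\ell,\varrho}$ on $(P(\xi_1),\dots,P(\xi_k))$.*

*(i) If the output is $1$ and $P=\widetilde\tau$ for some $\tau$, the controller can ensure that there is no rejection and $u=P(z)$.*

*(ii) If the output is not $1$, then under every strategy this event has probability at most $1/10$.*

*Proof.* We first recall the sum-check protocol of Lund et al. [1992] for a claimed value of $\sum_{y\in H^e}\Phi(y)$. The controller sends a polynomial of degree at most $2h$, which should be the sum over all variables but the first. The verifier checks that its sum over $H$ equals the claim. It then fixes the first variable at random and takes the value of the polynomial there as the new claim. After $e$ rounds, the claim concerns one value of $\Phi$ at a uniformly random point.

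If $\Phi$ has degree at most $2h$ in each variable, a true claim can always be kept true. Suppose instead that the initial claim is false and that these degrees are at most $d'$, with $d'\ge2h$. Distinct polynomials of degree at most $d'$ agree in at most $d'$ points. So, except with probability $ed'/|\mathbb F|$, the verifier rejects or the final claim is false.

Pad all the circuits to a common depth, and index each layer by $H^{m'}$, where $m'=O(\lambda/\log\lambda)$ and unused places hold zero. Let $V_j$ list the values in layer $j$. The verifier maintains a claimed value of a linear form $\sum_gw(g)V_j(g)$, starting with the claim that the output is $1$. Substituting the gates turns this form into
$$\sum_{y,y'\in H^{m'}}\Big(\widetilde w_0(y,y')+\widetilde w_1(y,y')\widetilde V_{j-1}(y)+\widetilde w_2(y,y')\widetilde V_{j-1}(y)\widetilde V_{j-1}(y')\Big).$$
Here $w_0(y,y')$, $w_1(y,y')$ and $w_2(y,y')$ are the sums of $w(g)\alpha_g$, $w(g)\beta_g$ and $w(g)\gamma_g$ over the gates $g$ with inputs $(y,y')$. The summand has degree at most $2h$ in each variable.

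Run sum-check on this sum, ending at a point $(y,y')$. The controller announces values $u_1,u_2$ for $\widetilde V_{j-1}(y)$ and $\widetilde V_{j-1}(y')$, and the verifier checks that they yield the final claim. It then draws $\rho\in\mathbb F$ and continues with the claim
$$\widetilde V_{j-1}(y)+\rho\widetilde V_{j-1}(y')=u_1+\rho u_2,$$
which is linear in $V_{j-1}$. If either announced value is wrong, this claim is true for at most one $\rho$. Each layer thus contributes an error of at most $(4m'h+1)/|\mathbb F|\le5\lambda^2/|\mathbb F|$.

At the input layer, the claim concerns $\sum_{z\in H^m}\widetilde w(z)P(z)$ for a known $w$ supported on the $\xi_i$. Run sum-check once more, ending at $z$. The controller announces $u$, and the verifier checks that $\widetilde w(z)u$ equals the final claim. If that claim is false, passing the check implies $u\ne P(z)$. This last sum-check has error at most $m(d+2h)/|\mathbb F|\le3\lambda^3/|\mathbb F|$.

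The total error is at most $(5\lambda^{\kappa_0+2}+3\lambda^3)/\lambda^\kappa\le1/10$, which proves (ii). If $P=\widetilde\tau$, all true messages have degree at most $2h$, which proves (i).

The verifier stores $(\ell,\varrho)$, counters, the triple $(y,y',\rho)$ that defines $w$, the current point and claim, and one message of $O(h\log\lambda)$ bits. This is $O(\lambda)$ bits in total. All tables have polynomial size and can be recomputed from these data in polynomial time, so the protocol is small. □

### B.3 THE RESIDUE GAME

*Proof of Proposition 4.* One *pass* consists of three stages.

1. The verifier runs the local test on symbols announced by the controller. For a symbol $u$ announced at position $j$, it records the congruence $t\equiv u\pmod{p_j}$.
2. The verifier draws a fresh prime $\ell$ uniformly. The controller announces $\varrho$, and the verifier records $t\equiv\varrho\pmod\ell$.
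3. They run the protocol of Lemma 11 for $(\ell,\varrho)$. The verifier records $t\equiv u\pmod{p_j}$, where $j$ is the position of the table entry for $z$.

Let $\zeta:=\min\{\delta_0/2,1/4\}$, and choose a constant $R$ with $(1-\zeta)^R\le\epsilon$. The game consists of $R$ consecutive passes. It rejects if a check failed or if the recorded congruences conflict. Otherwise it merges them into one congruence by the Chinese remainder theorem.

Only a constant number of congruences is recorded, so the protocol is small and the final modulus is polynomially bounded. This modulus depends only on the $O(\lambda)$ coins used for the local tests, the primes $\ell$ and the points $z$. Our list has one entry for each outcome of these coins.

If $t=t(\tau)$ and $\varphi(\tau)=1$, the controller answers according to $\pi^\tau$ and $t$. By (4) and Lemmas 9–11, this wins surely. That proves (i).

For (ii), suppose that $\operatorname{val}(t)>\epsilon$. Then a single pass can be won for $t$ with probability greater than $1-\zeta$. Define $\pi_j:=t\bmod p_j$, replaced by zero if this is not a legal symbol at position $j$. The local test accepts $\pi$ with probability greater than $1-\zeta$. By Lemma 9, the table of $\pi$ agrees with some $P$ of total degree at most $d$ on at least $9/10$ of its entries. Put $\tau_i:=P(\xi_i)^{|\mathbb F|-1}$.

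Call a fresh prime $\ell$ *good* if $\varphi(\tau)=1$ and $t\equiv t(\tau)\pmod\ell$. To win, the controller must announce $\varrho=t\bmod\ell$ and finish with $u=\pi(z)$. If $\ell$ is not good, Lemma 11(ii) and the agreement between $\pi$ and $P$ bound the probability of winning by $\frac1{10}+\frac1{10}$. The fraction of fresh primes that are not good is therefore at most $\frac54\zeta<\frac13$. In particular, $\varphi(\tau)=1$.

Now let $t,t'\in I$ both have value greater than $\epsilon$, with corresponding assignments $\tau,\tau'$. The integer
$$(t(\tau)-t)-(t(\tau')-t')$$
has absolute value less than $2D_0$. It is divisible by more than $L/3$ fresh primes, whose product exceeds $2D_0$, so it is zero. The common value of $t(\tau)-t$ is the required $s$. □

## C PROOF FOR THEOREM 6

### C.1 THE ROUNDS

*Proof of Lemma 5.* (i) Let $\tau_i$ be $1$ if round $i$ takes the long route, and $0$ otherwise. The controller can keep $v(\tau_1\cdots\tau_i)=1$ in odd rounds, and this is automatic in even rounds. So $\varphi(\tau)=1$.

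On a long route whose forced wait lasts $Z<D_i$ steps, the controller tosses $D_i-Z-1$ times in the free wait and then leaves. This gives $\Delta_i=D_i$. If $Z\ge D_i$, the controller resigns. In the last round, the controller tosses $t(\tau)-\operatorname{pos}(\tau)<D_{k+1}$ times and leaves, so that $c=t(\tau)$. By (1), each round leads to $\bot$ with probability at most $4/K+1/K$.

(ii) Call a completed round $i$ *regular* if $\Delta_i\le2K^2D_i$ and, in the case of a long route, $\Delta_i>D_i/K^2$. An irregular round requires a forced wait of at most $D_i/K^2$ steps, a forced wait of at least $D_i$ steps, or the survival of $K^2D_i$ tosses in a free wait. By (1), this has probability at most $9/K$ under any strategy. If all rounds are regular, then $c\le4K^2D_1\le D_0$. It thus suffices to bound by $v(\emptyset)$ the probability that all rounds are completed regularly and $s+c\in\mathcal T$.

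For $0\le i\le k$, let $U_i(s)$ be the supremum, over strategies from $\mathsf E_{i+1}$, of the probability that the remaining rounds are completed regularly and $s+\Delta_{i+1}+\dots+\Delta_{k+1}\in\mathcal T$. Put $R_i:=4K^2D_{i+1}$, so that $2R_i=D_i/K^2$. Say that $s$ is *near* $\sigma\in\{0,1\}^i$ if $|s-\operatorname{pos}(\sigma)|\le R_i$. The positions of distinct prefixes of length $i$ differ by at least $D_i$, so $s$ is near at most one of them.

We prove by downward induction that $U_i(s)\le v(\sigma)$ if $s$ is near $\sigma\in\{0,1\}^i$, and that $U_i(s)=0$ if there is no such $\sigma$.

For $i=k$, a regular last round with $s+\Delta_{k+1}=t(\tau)$ forces $|s-\operatorname{pos}(\tau)|\le2K^2D+D\le R_k$. Hence $U_k(s)>0$ only if $s$ is near a satisfying assignment.

For the step from $i$ to $i-1$, suppose that round $i$ is regular and that $s+\Delta_i$ is near $\sigma0$ or $\sigma1$. Then
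$$|s-\operatorname{pos}(\sigma)|\le2K^2D_i+D_i+R_i\le R_{i-1},$$
so $s$ is near $\sigma$. Thus $U_{i-1}(s)=0$ unless $s$ is near some $\sigma$, and in that case only the two children of $\sigma$ can contribute.

For odd $i$, this gives $U_{i-1}(s)\le\max\{v(\sigma0),v(\sigma1)\}$. For even $i$, each route has probability $\frac12$. The short route leads to $s$, and a regular long route leads beyond $s+2R_i$. If $s$ is near one child, the long route can therefore only end near the other. If $s$ is near neither, the short route contributes nothing. In both cases $U_{i-1}(s)\le\frac12(v(\sigma0)+v(\sigma1))$.

Taking $i=0$ gives $U_0(s)\le v(\emptyset)$. □

### C.2 THE REDUCTION

*Proof of Theorem 6.* We have $\operatorname{osc}(x)=0$ in case (C) and $\operatorname{osc}(x)\ge1-2\epsilon$ in case (O). Membership in PSPACE therefore follows from Proposition 2.

For hardness, we may decrease $\epsilon$ to a power of $\frac12$. By F1, we start from a formula with $v(\emptyset)=1$ or $v(\emptyset)\le\epsilon/3$. Put $K:=27(k+1)/\epsilon$ and $B:=8K^4$. Apply Proposition 4 with $\epsilon/3$, and let $J$ be the length of the resulting game and $\mu$ the distribution of a uniformly random entry of its list. The chain consists of the following parts.

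- The rounds of Section 4.2, followed by the residue game.
- For every modulus $M$ that occurs, a deterministic cycle $(M,a)\to(M,a+1)$. We identify a terminal $(M,a)$ of the game with this cycle state, and a rejection with $\bot$.
- A complete binary tree of fair coins, with root $\mathsf G$ and depth $J'$. Its leaves are identified with $\bot$ and with cycle states, so that it ends in $\bot$ with probability $\epsilon$ and in $(M,0)$ with probability $(1-\epsilon)\mu(M)$.
- Two states $\mathsf W$ and $x$, with $\mathcal Q^{\mathsf W}=\{\mathbb I_{\mathsf W},\mathbb I_{\mathsf E_1},\mathbb I_\bot\}$ and $\mathcal Q^x=\{\mathbb I_{\mathsf W},\mathbb I_{\mathsf G}\}$.

Let $A$ be the set of all states $(M,0)$, and put $n_0:=k+1+J$. The operator is elementary and can be constructed in polynomial time. A run from $\mathsf E_1$ that reaches the root with clock $c$ finishes the game at time $n_0+c$.

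**If $v(\emptyset)=1$, then (C) holds.** Take any limit cycle $(g_n)$. The value $b:=g_n(\bot)$ is constant. The sequence $g_n(\mathsf W)$ is non-decreasing and periodic, so it equals a constant $w$, and $w\ge\max\{b,g_n(\mathsf E_1)\}$ for all $n$. Put $\phi_n:=\sum_M\mu(M)g_n(M,0)$.

From $\mathsf E_1$, follow the strategy of Lemma 5(i) and then that of Proposition 4(i) for $t=c$. With some probability $p\ge1-\epsilon$, the run enters a state $(M,c\bmod M)$ at time $n_0+c$, and conditionally on this event $M$ has distribution $\mu$. Otherwise it almost surely enters $\bot$. On the cycles,
$$g_{n-n_0-c}(M,c\bmod M)=g_{n-n_0}(M,0).$$
The process $(g_{n-j}(X_j))_{j\ge0}$ is a bounded supermartingale under every strategy. Optional stopping therefore gives
$$w\ge g_n(\mathsf E_1)\ge p\,\phi_{n-n_0}+(1-p)b\qquad\text{for all }n.$$
Since also $w\ge b$ and $p\ge1-\epsilon$, a convex combination yields
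$$w\ge(1-\epsilon)\phi_n+\epsilon b=g_{n+J'}(\mathsf G)\qquad\text{for all }n.$$
Hence $g_n(x)=w$ for all $n$. The limit cycle was arbitrary, so $\overline{\mathrm T}$ converges at $x$.

**If $v(\emptyset)\le\epsilon/3$, then (O) holds.** Fix $n\ge0$ and a strategy from $\mathsf E_1$. If $X_n\in A$, the game has ended in a pair $(M,a)$ with $a\equiv c+n_0-n\pmod M$. Conditionally on the history up to the root, this has probability at most $\operatorname{val}(c+n_0-n)$.

Apply Proposition 4(ii) to the interval $[n_0-n,\,n_0-n+D_0]$. It gives an integer $s'$ such that $\operatorname{val}(c+n_0-n)>\epsilon/3$ only if $c>D_0$ or $s'+c\in\mathcal T$. By Lemma 5(ii), that event has probability at most $2\epsilon/3$. Consequently,
$$\overline{\mathrm T}^n\mathbb I_A(\mathsf E_1)\le\epsilon\qquad\text{for all }n\ge0,\tag{5}$$
and by induction the same bound holds at $\mathsf W$.

For $n\ge J'$, on the other hand,
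$$\overline{\mathrm T}^n\mathbb I_A(\mathsf G)=(1-\epsilon)\,\mu\{M:M\text{ divides }n-J'\}.$$
Let $M^*$ be the least common multiple of all moduli. The right-hand side equals $1-\epsilon$ if $n-J'\equiv0\pmod{M^*}$, and it equals zero if $n-J'\equiv1\pmod{M^*}$. So $\overline{\mathrm T}^n\mathbb I_A(x)$ is infinitely often at least $1-\epsilon$ and infinitely often at most $\epsilon$. □

*Proof of Corollary 7.* Use the same chain with initial state $\mathsf E_1$ and time $n:=n_0+D_0M^*$, which has polynomially many bits. If $v(\emptyset)=1$, the strategy above is in $A$ at time $n$ with probability at least $1-\epsilon$. If $v(\emptyset)\le\epsilon/3$, then (5) applies.

For membership, apply $\overline{\mathrm T}$ a total of $n$ times, rounding after every step to a dyadic precision finer than $(\frac12-\epsilon)/n$. This takes polynomial space, and by non-expansiveness the accumulated error is less than $\frac12-\epsilon$. □
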